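# SHARP ACCURACY OF A SEQUENTIAL ALGORITHM FOR SMOOTH OPTIMIZATION PROBLEMS WITH SAMPLED CHANCE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The trust region penalty method of Curtis, Wächter, and Zavala is designed for sample average approximations of nonlinear chance-constrained problems. Its limit points are known to be stationary for a sampled penalty function. Such stationary points can be far from stationary for the chance-constrained problem, however large the sample size $N$. It is shown that the unmodified method avoids these poor points. Suppose that the problem functions and the distribution function of the constraint are smooth, a constraint qualification holds, the iterates and the scaled Hessian approximations are bounded, and the initial point is nearly feasible. Then, for fixed parameters and with high probability, every limit point satisfies the KKT conditions of the chance-constrained problem up to an error $O(N^{-2/7}(\log N)^{3/7})$. A two-dimensional example shows that this order is exact, including the logarithm. A suitably growing penalty parameter improves the error to $O((\log N/N)^{1/3})$, which in fixed dimension is minimax optimal up to the logarithmic factor. The original convergence theorem is also strengthened under its own assumptions.

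**Key words.** chance constraints, sample average approximation, exact penalization, trust region methods, spurious local minimizers, rates of convergence

**AMS subject classifications.** 90C15, 90C30, 90C55

## 1. Introduction.

This paper determines the quality of the points computed by the algorithm of Curtis, Wächter, and Zavala [3]. The underlying problem is

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad p(x):=\mathbb P[c(x,\Xi)\le 0]\ge 1-\alpha, \tag{CCP}$$

where $c$ takes values in $\mathbb R^m$, and neither $f$ nor $c(\cdot,\xi)$ needs to be convex. Given a sample $\xi_1,\dots,\xi_N$, write $c_i:=c(\cdot,\xi_i)$. The algorithm is applied to

$$\min_{x\in\mathbb R^n} f(x)\quad\text{s.t.}\quad |\{i: c_i(x)\le 0\}|\ge M, \tag{P}$$

usually with $M=\lceil(1-\alpha)N\rceil$. It has two main parameters: the weight $\rho$ of the objective in a penalty function $\phi$, and the width $\epsilon$ of the window of scenarios that a subproblem may exchange.

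The main theorem of [3] states that every limit point is stationary for $\phi$. This alone says little about (CCP). In the example of §5, local minimizers of $\phi$ occur at spacing $O(\log N/N)$ along an arc of fixed length, although (CCP) has just one KKT point. The authors of [3] recognize this difficulty. They argue informally that their method escapes poor minimizers, and they observe better solutions for larger $\rho$ and wider windows.

We prove a quantitative form of this claim. Under the assumptions listed in the abstract, and provided $\rho\ge (n\log N)^{5/4}N^{-1/4}$, Theorem 7 bounds the KKT residual for (CCP) at every limit point, with high probability, by a constant times

$$\Gamma:=\Big(\frac{n\log N}{N\epsilon}\Big)^{1/2}+\Big(\frac{(n\log N)^3}{\rho N^2}\Big)^{1/7}+\Big(\frac{n\log N}{N}\Big)^{1/3}+\frac{\rho}{N}, \tag{1}$$

whenever $\Gamma$ is sufficiently small. It also bounds the number of steps needed to reach this accuracy. Theorem 13 gives a matching lower bound in two dimensions, for all fixed $(\rho,\epsilon)$ and for a range of parameters that vary with $N$. Both theorems concern the algorithm exactly as it stands. Theorem 2, which makes no assumption on the sample, contains the theorem of [3].

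The exponent $2/7$ has an informal explanation. At a point with KKT residual $g$, a step of length $r$ gains about $\rho gr$. Sampling noise perturbs this gain by about $\rho\sqrt{r\log N/N}$. Curvature pushes about $Nr^2$ scenarios into violation, each by about $r^2$, at a cost of $Nr^4$. An acceptable step length exists as long as
$$\frac{\log N}{Ng^2}\lesssim\Big(\frac{\rho g}{N}\Big)^{1/3}.$$
The loss relative to the cube-root rate is thus a form of the Maratos effect [10].

Earlier statistical results for (P) concern global solutions or feasibility [8, 11]. Difference-of-convex methods for (P) come with stationarity guarantees for the sampled problem [7, 16]. Other approaches replace (P) by a continuous or smooth approximation [2, 5, 12]; in [12], artificial local minimizers are one of the motives. Closest in aim is the work of Luo and Larson [9], who use finite differences of empirical quantiles to seek KKT points of (CCP). Their sample size bound for a gradient error $g$ grows like $g^{-4}$. Here, up to logarithms, one sample of size $g^{-7/2}$ suffices for fixed parameters, and one of size $g^{-3}$ for tuned parameters. We know of no earlier rate, upper or lower, for the method of [3] as a solver of (CCP).

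Several of our tools are classical. The trust region argument descends from [1, 3, 4], and Theorem 2 makes rigorous the reasoning in [3, §4.2]. Trust region methods with bounded noise are analyzed in [14]. The square-root modulus of an empirical process, and the cube-root rates that it produces, go back to [6, 13]. Proposition 17 is a routine use of the two-point method [15, Chapter 2]. The new ingredients are a model error estimate that counts only the scenarios by which a trial point falls short of $M$, the control of this shortfall at trial points, and a barrier construction that traps the iterates.

The penalty function and the algorithm are recalled in §2 and §3. The upper bounds are proved in §4 and the lower bounds in §5. Open questions are collected in §6.

## 2. Exact Penalty Framework.

For $w\in\mathbb R^m$, let
$$v(w):=\max_{\emptyset\ne J\subseteq\{1,\dots,m\}}\ \sum_{j\in J}w_j .$$
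This is the signed violation of [3]. It satisfies $[v(w)]_+=\|[w]_+\|_1$ and $|v(w)-v(w')|\le\|w-w'\|_1$.

A *selection* is a set of $M$ scenario indices, and $\mathfrak S_M$ is the family of all selections. The penalty functions are
$$\phi_{\mathcal S}(x):=\rho f(x)+\sum_{i\in\mathcal S}[v(c_i(x))]_+,\qquad \phi(x):=\min_{\mathcal S\in\mathfrak S_M}\phi_{\mathcal S}(x).$$
Let $v_M(x)$ be the $M$th smallest of the numbers $v(c_i(x))$, and put
$$\mathcal N(x;\epsilon):=\{i: v(c_i(x))<v_M(x)-\epsilon\},\qquad \mathcal C(x;\epsilon):=\{i: |v(c_i(x))-v_M(x)|\le\epsilon\}.$$
The family $\mathfrak S_M(x;\epsilon)$ consists of the selections $\mathcal S$ with $\mathcal N(x;\epsilon)\subseteq\mathcal S\subseteq\mathcal N(x;\epsilon)\cup\mathcal C(x;\epsilon)$. Every $\mathcal S\in\mathfrak S_M(x;0)$ has $\phi_{\mathcal S}(x)=\phi(x)$.

Let $l_{\mathcal S}(d;x)$ be the convex function of $d$ obtained from $\phi_{\mathcal S}(x+d)$ by linearizing $f$ and the $c_i$ at $x$. The stationarity measure of [3] is
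$$\chi(x):=\max_{\mathcal S\in\mathfrak S_M(x;0)}\ \max_{\|d\|\le1}\ \big(l_{\mathcal S}(0;x)-l_{\mathcal S}(d;x)\big).$$
Here $\|\cdot\|$ is the trust region norm. Its dual norm is denoted by $\|\cdot\|_*$.

It is convenient to divide by $N$. Put
$$\omega:=\frac\rho N,\qquad \tau:=\frac MN,\qquad F_N(x,t):=\frac1N\,|\{i:v(c_i(x))\le t\}|.$$
Among the $M$ smallest violations, exactly $N[\tau-F_N(x,t)]_+$ exceed $t$. Hence
$$\psi(x):=\frac{\phi(x)}N=\omega f(x)+\Pi(x),\qquad \Pi(x):=\int_0^\infty[\tau-F_N(x,t)]_+\,dt. \tag{2}$$
Define $\Pi_x(d)$ in the same way from the vectors $c_i(x)+\nabla c_i(x)^Td$, and let
$$l_x(d):=\omega\big(f(x)+\nabla f(x)^Td\big)+\Pi_x(d)=\frac1N\min_{\mathcal S\in\mathfrak S_M}l_{\mathcal S}(d;x).$$
Finally, the *deficit* and the *excess* of satisfied scenarios are
$$D(x):=[\tau-F_N(x,0)]_+,\qquad E(x):=[F_N(x,0)-\tau]_+ .$$

## 3. Algorithm Description.

We restate the method of [3].

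> **Algorithm 1.** Given are $x_0$, $\rho>0$, $\epsilon>0$, $\mu\in(0,1)$, $\beta_1>1$, $\beta_2\in(0,1)$, and $\delta_0\ge\delta_{\rm reset}>0$. For $k=0,1,2,\dots$:
>
> 1. Choose a family of selections $\mathfrak S_{M,k}\supseteq\mathfrak S_M(x_k;\epsilon)$ and a matrix $H_k\succeq0$.
> 2. Let $d_k$ be a global minimizer, over $\|d\|\le\delta_k$, of
> $$q_k(d):=\min_{\mathcal S\in\mathfrak S_{M,k}}l_{\mathcal S}(d;x_k)+\tfrac12d^TH_kd.$$
> 3. Set
> $$\mathrm{pred}_k:=\frac{\phi(x_k)-q_k(d_k)}N,\qquad \mathrm{ared}_k:=\frac{\phi(x_k)-\min_{\mathcal S\in\mathfrak S_{M,k}}\phi_{\mathcal S}(x_k+d_k)}N.$$
> 4. If $\mathrm{ared}_k\ge\mu\,\mathrm{pred}_k>0$, call the iteration *successful*, and set $x_{k+1}=x_k+d_k$ and $\delta_{k+1}=\max\{\beta_1\delta_k,\delta_{\rm reset}\}$. Otherwise, set $x_{k+1}=x_k$ and $\delta_{k+1}=\beta_2\|d_k\|$.

We have made two conventions explicit. We require $\mu<1$, as the proofs in [3] do, and we count an iteration with $\mathrm{pred}_k=0$ as unsuccessful. The sequence $\{\psi(x_k)\}$ is nonincreasing, and a successful iteration has
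$$\psi(x_k)-\psi(x_{k+1})\ge\mathrm{ared}_k\ge\mu\,\mathrm{pred}_k. \tag{3}$$

## 4. Analysis.

We first give a deterministic criterion under which the algorithm leaves a point. We then verify this criterion at all points with a large KKT residual.

### 4.1. Global convergence.

**Assumption 1.** *The iterates lie in a compact set $X$. A bounded open convex set $U$ contains all points within distance $r_X\in(0,1]$ of $X$. There is $L\ge1$ such that the following hold.*

*(a) The functions $f$ and $c_i$ are differentiable on $U$, both $f$ and $\nabla f$ are $L$-Lipschitz on $U$, and, for $x,x+d\in U$,*
$$\|c_i(x+d)-c_i(x)\|_1\le L\|d\|,\qquad \|c_i(x+d)-c_i(x)-\nabla c_i(x)^Td\|_1\le L\|d\|^2.$$

*(b) For all $k$ and $d$, one has $d^TH_kd\le2\rho L\|d\|^2$.*

For any given run, this follows from [3, Assumption 4] by taking $L$ large. Put
$$\bar r:=\beta_2\min\{r_X,\ \delta_{\rm reset},\ \epsilon/(2L)\}.$$

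**Theorem 2.** *Under Assumption 1, every limit point $x_*$ of $\{x_k\}$ satisfies*
$$\phi(x_*+d)\ge\phi(x_*)-\frac{3L(\rho+M)}{(1-\mu)\beta_2^2}\,\|d\|^2\qquad\text{for all }\|d\|\le\bar r. \tag{4}$$
*In particular, $\chi(x_*)=0$.*

If there are finitely many successful iterations, then the last iterate is a limit point. Thus Theorem 2 contains [3, Theorem 6]. Unlike the condition $\chi(x_*)=0$, inequality (4) also restricts the selections that are inactive at $x_*$.

The proof uses three lemmas, each stated under Assumption 1. The first shows that the true value exceeds the model by an amount governed by the deficit at the trial point.

**Lemma 3.** *Let $x\in X$, $\|d\|\le r_X$, and $a:=L\|d\|^2$. Then*
$$\Pi_x(d)\le\int_0^\infty[\tau-F_N(x+d,t-a)]_+\,dt\le\Pi(x+d)+\tau a, \tag{5}$$
$$\Pi(x+d)\le\Pi_x(d)+aD(x+d). \tag{6}$$
*Consequently, $\psi(x+d)-l_x(d)\le L\|d\|^2(\omega+D(x+d))$.*

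*Proof.* Let $\hat F(t)$ be the fraction of scenarios with $v(c_i(x)+\nabla c_i(x)^Td)\le t$. Then
$$F_N(x+d,t-a)\le\hat F(t)\le F_N(x+d,t+a).$$
The left inequality gives (5). For (6), split the integral defining $\Pi(x+d)$ at $a$. The part over $[0,a]$ is at most $aD(x+d)$, and the right inequality bounds the rest by $\Pi_x(d)$. The last claim follows from the Lipschitz continuity of $\nabla f$. ∎

The second lemma shows that short steps do not feel the restriction to $\mathfrak S_{M,k}$.

**Lemma 4.** *If $\|d\|\le\bar r/\beta_2$, then the minima over $\mathfrak S_{M,k}$ of $l_{\mathcal S}(d;x_k)$ and of $\phi_{\mathcal S}(x_k+d)$ equal the corresponding minima over $\mathfrak S_M$.*

*Proof.* Let the vectors $w_i$ be either the values $c_i(x_k+d)$ or their linearizations. Then $|v(w_i)-v(c_i(x_k))|\le\epsilon/2$, so the $M$th smallest value $v'$ of the $v(w_i)$ is within $\epsilon/2$ of $v_M(x_k)$. Hence $v(w_i)<v'$ on $\mathcal N(x_k;\epsilon)$, and $v(w_i)>v'$ outside $\mathcal N(x_k;\epsilon)\cup\mathcal C(x_k;\epsilon)$. Any selection of the $M$ smallest $v(w_i)$ therefore belongs to $\mathfrak S_M(x_k;\epsilon)$. ∎

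For $\pi>0$, call $x\in X$ *$\pi$-escapable* if there are a radius $r\in(0,\bar r]$ and a step $\hat d$ with $\|\hat d\|\le r$ such that
$$\hat\pi:=\psi(x)-l_x(\hat d)-\omega Lr^2\ge\pi \tag{7}$$
and
$$L\|d\|^2(\omega+D(x+d))\le(1-\mu)\hat\pi\quad\text{whenever }\|d\|\le r/\beta_2\text{ and }l_x(d)\le\psi(x). \tag{8}$$

**Lemma 5.** *Fix $\pi>0$. Only finitely many indices $k$ have a $\pi$-escapable $x_k$, and at most $(\psi(x_0)-\omega\min_Xf)/(\mu\pi)$ of these iterations are successful.*

*Proof.* Let the iterate $x$ be $\pi$-escapable, and consider the consecutive iterations spent at $x$. The first has a radius of at least $\delta_{\rm reset}\ge r$.

Suppose that $x_j=x$ and $\delta_j\ge r$. Lemma 4 and Assumption 1(b) give $\mathrm{pred}_j\ge\hat\pi$. If $\|d_j\|\le r/\beta_2$, then $l_x(d_j)\le q_j(d_j)/N\le\psi(x)$, so Lemmas 3 and 4 and (8) give
$$\mathrm{pred}_j-\mathrm{ared}_j\le\psi(x+d_j)-l_x(d_j)\le(1-\mu)\,\mathrm{pred}_j.$$
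The iteration is then successful. An unsuccessful iteration therefore has $r<\beta_2\|d_j\|=\delta_{j+1}\le\beta_2\delta_j$.

It follows that the radius stays at least $r$ and that a success occurs after finitely many iterations. By (3), this success reduces $\psi$ by at least $\mu\pi$. Since $\psi\ge\omega\min_Xf$ on $X$, both claims follow. ∎

*Proof (of Theorem 2).* Suppose that (4) fails for some $\hat d$, and let $r:=\|\hat d\|>0$. By continuity, it also fails with $x_*$ replaced by any nearby $x\in X$. By (5), such a point has $l_x(\hat d)\le\psi(x+\hat d)+L(\omega+\tau)r^2$. Hence
$$\hat\pi\ge\Big(\frac{3}{(1-\mu)\beta_2^2}-2\Big)L(\omega+\tau)r^2\ge\frac{L(\omega+\tau)r^2}{(1-\mu)\beta_2^2}=:\pi.$$
Since $D\le\tau$, condition (8) holds as well. Thus $x_k$ is $\pi$-escapable for infinitely many $k$, contrary to Lemma 5.

For $\mathcal S\in\mathfrak S_M(x_*;0)$, inequality (4) gives $l_{\mathcal S}(d;x_*)\ge l_{\mathcal S}(0;x_*)-O(\|d\|^2)$. By convexity, $d=0$ minimizes $l_{\mathcal S}(\cdot;x_*)$. Hence $\chi(x_*)=0$. ∎

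### 4.2. Accuracy for the chance-constrained problem.

Let $F(x,t):=\mathbb P[v(c(x,\Xi))\le t]$, so that $p=F(\cdot,0)$.

**Assumption 6.** *The scenarios are independent copies of $\Xi$. The data $X,U,r_X,L$ are deterministic, and Assumption 1(a) holds for $c(\cdot,\xi)$ for every $\xi$. There is $\nu\in(0,1]$ such that the following hold.*

*(a) For each $x\in U$, the function $F(x,\cdot)$ is $L$-Lipschitz.*

*(b) For $t\in[0,\nu]$, the function $F(\cdot,t)$ is differentiable on $U$, and*
$$\|\nabla_xF(x',t)-\nabla p(x)\|_*\le L(\|x'-x\|+t)\qquad\text{for }x,x'\in U.$$

*(c) One has $\|\nabla p(x)\|_*\ge\nu$ on $X_\nu:=\{x\in X:|p(x)-(1-\alpha)|\le\nu\}$.*

Part (a) asks for a bounded density, and it implies $\|\nabla p\|_*\le L^2$. Part (c) is a quantitative form of the linear independence constraint qualification for (CCP). No constraint qualification is imposed on (P).

We measure accuracy by the KKT residual
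$$R(x):=[1-\alpha-p(x)]_++\inf_{\lambda\ge0}\Big\{\|\nabla f(x)-\lambda\nabla p(x)\|_*+\lambda[p(x)-(1-\alpha)]_+\Big\}.$$
With $\sigma:=\sqrt{n\log N/N}$, formula (1) reads
$$\Gamma=\sigma/\sqrt\epsilon+(\sigma^6/\omega)^{1/7}+\sigma^{2/3}+\omega.$$
We assume throughout that $N\ge3$ and $\sigma\le1$.

**Theorem 7.** *Let Assumption 6 hold. There is a constant $A$, depending only on $L$, $\nu$, $r_X$, $\operatorname{diam}U$, $\mu$, $\beta_2$, and $\delta_{\rm reset}$, such that the following is true with probability at least $1-N^{-2}$. Consider any run of Algorithm 1 that satisfies Assumption 1 and*
$$\omega\ge\sigma^{5/2},\qquad|\tau-(1-\alpha)|\le\sigma^{2/3},\qquad\Pi(x_0)\le1/A,\qquad A\Gamma\le1. \tag{9}$$

*(i) Every limit point $x_*$ satisfies $R(x_*)\le A\Gamma$ and $p(x_*)\ge\tau-A(\sigma+\omega)$.*

*(ii) For every $g\in[A\Gamma,1]$, the number of successful iterations with $R(x_k)>g$ is at most*
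$$A\Big(\frac{\phi(x_0)}\rho-\min_Xf\Big)\Big(\frac1{g^2}+\frac1{\epsilon g}+\frac1{\omega^{1/3}g^{4/3}}\Big).$$

**Remark 8.** Let $x_0$ be feasible for (P), so that $\Pi(x_0)=0$, and let $M=\lceil(1-\alpha)N\rceil$.

- For any fixed $n$, $\rho$, and $\epsilon$, conditions (9) hold for large $N$, and $R(x_*)=O(N^{-2/7}(\log N)^{3/7})$. The value of $\rho$ does not have to lie below an exactness threshold.
- For $\rho=(n\log N)^{2/3}N^{1/3}$ and $\epsilon\ge\sigma^{2/3}$, one has $\Gamma\le4(n\log N/N)^{1/3}$. The accuracy $A\Gamma$ is then reached within $O(\Gamma^{-2})$ successful iterations.
- In both cases, if $M$ is raised to $\lceil(1-\alpha+\sigma^{2/3}/2)N\rceil$ and $x_0$ is still feasible, then for large $N$ the limit points are also exactly feasible for (CCP).

In the proofs, $C$ denotes a constant that may change from line to line and depends only on the quantities listed in the theorem. The sample enters only through the next lemma.

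**Lemma 9.** *Let $G:=F_N-F$. With probability at least $1-N^{-2}$, for all $x,x'\in U$ and $t,t'\in[-L,L]$,*
$$|G(x,t)|\le C\sigma,\qquad|G(x',t')-G(x,t)|\le C\big(\sigma\sqrt{\|x'-x\|+|t'-t|}+\sigma^2\big).$$

*Proof.* We use Bernstein's inequality: the mean of $N$ independent, identically distributed variables in $[-1,1]$ with variance at most $V$ deviates from its expectation by more than $\sqrt{2V\Lambda/N}+2\Lambda/N$ with probability at most $2e^{-\Lambda}$.

Let $\mathcal Z$ be the product of a maximal $1/N$-separated subset of $U$ and a grid of spacing $1/N$ covering $[-3L,3L]$. Then $\log|\mathcal Z|\le Cn\log N$. The indicators of $v(c(x,\Xi))\le t$ and $v(c(x',\Xi))\le t'$ can differ only if
$$|v(c(x,\Xi))-t|\le L\|x'-x\|+|t'-t|.$$
By Assumption 6(a), this has probability at most $C(\|x'-x\|+|t'-t|)$. Bernstein's inequality with $\Lambda=Cn\log N$ and a union bound give both estimates on $\mathcal Z$.

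For general $(x,t)$, choose a net point $\hat x$ within $1/N$ of $x$. Choose grid points $t^-\le t-L/N$ and $t^+\ge t+L/N$ within $(L+1)/N$ of $t$. The values of $F_N$ and $F$ at $(x,t)$ lie between their values at $(\hat x,t^-)$ and $(\hat x,t^+)$. By the estimate on $\mathcal Z$, each of these two brackets has width at most $C\sigma^2$. Thus $|G(x,t)-G(\hat x,t^-)|\le C\sigma^2$, and the estimates extend. ∎

We work on this event from now on. We take $A=\theta^{-3}$, where $\theta\in(0,1)$ is small and is chosen last; no constant $C$ or $C_j$ depends on it. Fix $g\in[A\Gamma,1]$ and put
$$r:=\theta\min\{\epsilon,\ g,\ (\omega g)^{1/3}\}\le\bar r.$$
The first three terms of $\Gamma$ show that $\sigma^2\le\theta^2g^2r$. Also, $\omega g\ge(\omega\sigma)^{6/7}\ge\sigma^3$ by (9). Hence
$$\max\{r,\ \sigma/\sqrt r,\ \omega,\ \sigma^{2/3}\}\le\theta g,\qquad r(\omega+\sigma^2+r^2)\le3\theta\omega g. \tag{10}$$
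Lemma 9 and (9) also give
$$\big|(F_N(x,0)-\tau)-(p(x)-1+\alpha)\big|\le C\theta g\qquad\text{for }x\in U. \tag{11}$$
For $x\in X_\nu$, let $u(x)$ be a unit vector with $\nabla p(x)^Tu(x)\ge\nu$. For other $x$, let $u(x):=0$.

**Lemma 10.** *There are constants $C_1,C_2\ge1$ with the following properties.*

*(a) If $x\in X$, $\sigma^2\le s\le r$, $\|d\|\le s/\beta_2$, $0\le t\le\nu$, and $0\le a\le L\|d\|^2$, then*
$$|F_N(x+d,t-a)-F_N(x,t)-\nabla p(x)^Td|\le Cs\,(s+t+\sigma/\sqrt s).$$

*(b) If $y\in U$ and $D(y)\ge C_1\sigma^2$, then $\tau-F_N(y,t)\ge D(y)/2$ for $0\le t\le D(y)/C_1$. Consequently, $D(y)^2\le C(\Pi(y)+\sigma^4)$ for all $y\in U$.*

*(c) If $x\in X$ and $D(x)\le\theta$, then $x\in X_\nu$ or $E(x)\ge\nu/2$. Moreover, $F_N(x,T)\ge\tau$ for $T:=C_2(D(x)+\sigma^2)$, and so $\Pi(x)\le C(D(x)+\sigma^2)^2$.*

*Proof.* (a) By Assumption 6, the same expression with $F$ in place of $F_N$ is at most $La+L\|d\|(\|d\|+t)$. The increment of $G$ adds at most $C\sigma\sqrt s$.

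(b) Assumption 6(a) and Lemma 9 give $F_N(y,t)-F_N(y,0)\le C(t+\sigma^2)$ for $t\in[0,1]$. This proves the first claim, and (2) gives the second.

(c) The alternative follows from (11). If $D(x)=0$, the other claims are trivial. Otherwise $x\in X_\nu$. For $0\le t\le\min\{\nu/2,r_X\}$, the Lipschitz continuity of $v(c(\cdot,\xi))$ and Assumption 6(b) give
$$F(x,t)\ge p\big(x+tu(x)/L\big)\ge p(x)+\nu t/(2L).$$
By Lemma 9, $F_N(x,t)\ge F_N(x,0)+\nu t/(4L)-C\sigma^2$. Taking $t=T$ with $C_2$ large gives $F_N(x,T)\ge\tau$. Then $\Pi(x)\le TD(x)$ by (2). ∎

We now show that the algorithm leaves points whose deficit is too large.

**Lemma 11.** *There is $C_3\ge1$ such that every $x\in X$ with $C_3(\omega+\sigma^2)\le D(x)\le\theta$ is $\pi$-escapable for $\pi=D(x)\min\{r,D(x)\}/C$.*

*Proof.* Write $D:=D(x)$. We use the radius $s:=\min\{r,D\}$ and the step $\hat d:=su(x)$. By Lemma 10(c), $x\in X_\nu$ and $T\le C\theta$. Also $s\le\theta$ and $\sigma^2/s\le\max\{\theta^2,1/C_3\}$. For large $C_3\ge C_1$ and small $\theta$, Lemma 10(a) therefore gives
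$$F_N(x+\hat d,\,t-Ls^2)\ge F_N(x,t)+\nu s/2\qquad\text{for }0\le t\le T.$$
Compare the integral in (5) with that in (2). Both integrands vanish for $t\ge T$, and the former never exceeds the latter. By Lemma 10(b), it is smaller by at least $\nu s/2$ on $[0,D/C_1]$. Hence, for large $C_3$,
$$\hat\pi\ge\frac{\nu Ds}{2C_1}-2L\omega s\ge\frac{\nu Ds}{4C_1}.$$
If $\|d\|\le s/\beta_2$, then Lemma 10(a) gives $D(x+d)\le D+Cs\le CD$. The left side of (8) is thus at most $Cs^2D\le C\theta sD$, and (8) holds for small $\theta$. ∎

The next lemma is the central step. Put
$$\bar D:=C_3(\omega+\sigma^2)+\sqrt{\omega gr},$$
and note that $\bar D\le C\theta g$ by (10).

**Lemma 12.** *Every $x\in X$ with $D(x)\le\min\{\theta,\bar D\}$ and $R(x)>g$ is $(\omega gr/8)$-escapable.*

*Proof.* We omit the argument $x$ where possible. Define
$$\kappa:=\max\{-\nabla f^Td:\ \|d\|\le r,\ \nabla p^Td\ge-E\}.$$
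By Lemma 10(c), the point $d=ru$ satisfies the linear constraint strictly. Convex duality therefore gives $\lambda\ge0$ with
$$\kappa=r\|\nabla f-\lambda\nabla p\|_*+\lambda E. \tag{12}$$
Since $\kappa\le rL$, each alternative in Lemma 10(c) implies $\lambda\le2L/\nu$. By (11) and (12),
$$g<R(x)\le D+\kappa/r+C\theta g\le\kappa/r+C\theta g.$$
Hence $\kappa\ge gr/2$.

*Verification of (7).* Let $d^\circ$ attain $\kappa$, and put
$$\hat d:=\tfrac12d^\circ+\frac{gr}{16L}\,u,$$
so that $\|\hat d\|\le r$. We have $T\le C\theta g$. For $0\le t\le T$, Lemma 10(a) and (10) give
$$F_N(x+\hat d,\,t-L\|\hat d\|^2)\ge F_N(x,t)+\nabla p^T\hat d-C\theta gr\ge F_N(x,t)-E.$$
The last step uses $\nabla p^Tu\ge\nu$ if $x\in X_\nu$, and $E\ge\nu/2$ otherwise.

Whether or not $E=0$, the right side is at least $\min\{\tau,F_N(x,t)\}$. In particular, the left side is at least $\tau$ at $t=T$, and hence for all larger $t$. By (5), $\Pi_x(\hat d)\le\Pi(x)$. It follows that
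$$\hat\pi\ge\omega\Big(\frac\kappa2-\frac{gr}{16}-Lr^2\Big)\ge\frac{\omega\kappa}4\ge\frac{\omega gr}8 .$$

*Verification of (8).* Let $\|d\|\le r/\beta_2$ and $l_x(d)\le\psi(x)$, and write $D':=D(x+d)$. Lemma 10(a) with $t=a=0$ gives $-\nabla p^Td\le E+D'+C\theta gr$. Together with (12), this yields
$$-\nabla f^Td\le\|\nabla f-\lambda\nabla p\|_*\,\frac r{\beta_2}+\lambda(E+D'+C\theta gr)\le C(\kappa+D').$$
The condition $l_x(d)\le\psi(x)$ means that $\Pi_x(d)\le\Pi(x)-\omega\nabla f^Td$. Lemma 10(c) gives
$$\Pi(x)\le C\bar D^2\le C\big((\omega+\sigma^2)^2+\omega\kappa\big).$$
Combining these bounds with Lemma 10(b) and (6), we obtain
$$D'^2\le C\big(\Pi_x(d)+r^2D'+\sigma^4\big)\le C\big((\omega+\sigma^2)^2+\omega\kappa+(\omega+r^2)D'\big).$$
Therefore
$$D'\le C\big(\omega+\sigma^2+r^2+\sqrt{\omega\kappa}\big).$$
Now $r^4\le\theta^3\omega gr\le2\theta^3\omega\kappa$. By (10), the left side of (8) is at most
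$$Cr^2(\omega+\sigma^2+r^2)+Cr^2\sqrt{\omega\kappa}\le C\theta\,\omega\kappa .$$
For small $\theta$, this is at most $(1-\mu)\hat\pi$. ∎

*Proof (of Theorem 7).* Since $\psi$ does not increase,
$$\Pi(x_k)\le\Pi(x_0)+\omega L\operatorname{diam}U\le C\theta^3.$$
Lemma 10(b) then gives $D(x_k)\le\theta$ for all $k$.

Suppose that $R(x_k)>g$. If $D(x_k)\le\bar D$, Lemma 12 applies. If $D(x_k)>\bar D$, Lemma 11 applies, and $D(x_k)\min\{r,D(x_k)\}\ge\omega gr$. In both cases $x_k$ is $(\omega gr/C)$-escapable. Lemma 5 and the definition of $r$ give (ii).

Lemma 5 also shows that $R(x_k)\le A\Gamma$ for all large $k$. By (11), the iterates lie in the closed set $\{x\in X:p(x)\ge1-\alpha-\nu\}$. On this set, the infimum defining $R$ may be restricted to $\lambda\le2L/\nu$, so $R$ is continuous there. Hence $R(x_*)\le A\Gamma$.

Finally, Lemmas 5 and 11 show that $D(x_k)<C_3(\omega+\sigma^2)$ for all large $k$. Lemma 9 then gives $p(x_*)\ge\tau-C(\sigma+\omega)$. ∎

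## 5. Sharpness.

In this section $n=2$ and $m=1$. We write points as $(x,y)$, where $x$ is now a scalar, and we use the $\ell_\infty$ trust region norm.

### 5.1. A simple example.

Let
$$f(x,y)=y,\qquad c(x,y,\Xi)=x^2+\zeta x+\eta-y,\qquad\alpha=\tfrac12,\qquad M=\lceil N/2\rceil. \tag{13}$$
Here $\zeta=\pm\frac14$ with equal probability, and $\eta$ is independent of $\zeta$ and uniform on $[-4,4]$.

Take $U=(-1,1)^2$ and $X=[-\frac12,\frac12]^2$. For $(x,y)\in U$ and $|t|\le1$, one has $F((x,y),t)=\frac12+(y+t-x^2)/8$. Assumption 6 holds, and (CCP) asks to minimize $y$ subject to $y\ge x^2$. A direct calculation gives
$$R(x,y)=\tfrac18[x^2-y]_++\min\{1,\ 2|x|+[y-x^2]_+\}. \tag{14}$$

Let $Z(x)$ be the $M$th smallest of the values $\zeta_ix+\eta_i$. The boundary of the feasible region of (P) is the graph of $Q(x):=x^2+Z(x)$. We run Algorithm 1 from the boundary point $(x_0,Q(x_0))$ with the smallest admissible families $\mathfrak S_{M,k}$. We use $H_k=\operatorname{diag}(2\rho,0)$, which is the Hessian of the Lagrangian when the multipliers sum to $\rho$.

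**Theorem 13.** *Fix $\gamma\in(0,\frac13)$ and the constants $\mu,\beta_1,\beta_2,\delta_0,\delta_{\rm reset}$. For every sufficiently small $x_0>0$ there is a constant $A'$ with the following property. Let $\rho$ and $\epsilon$, which may depend on $N$, satisfy*
$$\gamma\le\rho\le N^{1/3-\gamma},\qquad\operatorname{dist}(\rho,\mathbb Z)\notin(0,\gamma),\qquad N\epsilon\ge\rho^2+\log N. \tag{15}$$
*Then, with probability tending to one, every run as just described stays in $X$ and has $R(x_k,y_k)\ge\Gamma/A'$ for all $k$.*

Every fixed pair $(\rho,\epsilon)$ satisfies (15) for small $\gamma$ and large $N$. For fixed parameters, the error of the limit points is therefore exactly of order $N^{-2/7}(\log N)^{3/7}$.

Throughout the proof, $N$ is large, and $C$ does not depend on $N$, $\rho$, $\epsilon$, or $x_0$. We work on an event whose probability tends to one and on which two estimates hold.

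First, for either sign and every interval $J\subseteq[-4,4]$,
$$\frac{|J|}{32}-C\sigma^2\le\frac1N\big|\{i:\zeta_i=\pm\tfrac14,\ \eta_i\in J\}\big|\le\frac{|J|}8+C\sigma^2. \tag{16}$$
This follows from Bernstein's inequality and a union bound over intervals with endpoints on a grid of spacing $1/N$.

Second, for $|x|,|x'|\le\frac12$,
$$|Z(x)|\le C\sigma,\qquad|Z(x)-Z(x')|\le C\big(\sigma\sqrt{|x-x'|}+\sigma^2\big). \tag{17}$$
The first bound is immediate from Lemma 9. For the second, note that almost surely at most two of the lines $\zeta_ix+\eta_i$ meet at any point. Hence $Z(x)=-8G((x,Q(x)),0)+O(1/N)$. Since $Q$ is $\frac54$-Lipschitz on $[-\frac12,\frac12]$, Lemma 9 applies again.

These estimates also justify a claim made in §1. The function $Z$ has slopes $\pm\frac14$, and by (17) it cannot keep one slope over a length $C\sigma^2$. So every subinterval of $(-\frac18,\frac18)$ of length $C\sigma^2$ contains a local minimizer $x$ of $Q$. For $\rho<1$, the point $(x,Q(x))$ is then a local minimizer of $\phi$, although $R(x,Q(x))\ge2|x|$.

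We next describe the dependence of the penalty function on $y$. Put $w_i(x):=x^2+\zeta_ix+\eta_i$ and $h:=\omega+\sigma^2$. Call a selection *lower* if, along with any line, it contains all lines of the same slope and smaller intercept. Let $I_{\mathcal S}(x)$ be the interval of minimizers of $\phi_{\mathcal S}(x,\cdot)$. Its endpoints are the $\lceil\rho\rceil$th and $(\lfloor\rho\rfloor+1)$th largest of the $w_i(x)$, $i\in\mathcal S$.

**Lemma 14.** *Let $\mathcal S$ be a lower selection and $|x|\le\frac12$. Put $T:=\max_{i\in\mathcal S}w_i(x)$, and let $y^\circ\in I_{\mathcal S}(x)$.*

*(a) Both $y^\circ$ and $\phi_{\mathcal S}(x,y^\circ)/\rho$ lie in $[T-Ch,T]$.*

*(b) For $0\le t\le\frac12$,*
$$t^2/C-C\sigma^2t\le\frac{\phi_{\mathcal S}(x,y^\circ-t)-\phi_{\mathcal S}(x,y^\circ)}N\le C(t^2+\sigma^2t).$$

*(c) If $y$ has distance $u$ from $I_{\mathcal S}(x)$, then $\phi_{\mathcal S}(x,y)-\phi_{\mathcal S}(x,y^\circ)\ge\max\{\gamma u,\ \rho(u-Ch)\}$.*

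*Proof.* The right derivative of $\phi_{\mathcal S}(x,\cdot)$ at $y$ is $\rho-|\{i\in\mathcal S:w_i(x)>y\}|$. Since $T\ge Q(x)$, the line attaining $T$ has intercept at least $-1$. All lines of the same slope below it are selected. By (16), an interval $J\subseteq[T-1,T]$ therefore contains between $N(|J|/32-C\sigma^2)$ and $N(|J|/4+C\sigma^2)$ selected values.

It follows that the derivative equals $\rho$ above $T$ and is at most $-\rho$ below $T-Ch$. Outside $I_{\mathcal S}(x)$, its modulus is at least $\gamma$ by (15). This proves (a) and (c).

By the optimality of $y^\circ$, the derivative of $t\mapsto\phi_{\mathcal S}(x,y^\circ-t)$ lies between the numbers of selected values in $(y^\circ-t,y^\circ)$ and in $[y^\circ-t,y^\circ]$. Integration gives (b). ∎

Let $\Phi(x):=\min_y\phi(x,y)/\rho$. The $M$ lowest lines at $x$ form a lower selection, which is optimal for every $y$. Hence
$$Q(x)-Ch\le\Phi(x)\le Q(x)\qquad\text{for }|x|\le\tfrac12. \tag{18}$$
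Introduce the scales
$$b:=(\sigma^6/\omega)^{1/7},\qquad\langle x\rangle:=|x|+b,\qquad s(x):=(\omega\langle x\rangle)^{1/3}.$$
By (15), $\sigma^{5/2}\le\omega\le\sigma^{4/3}$. It follows that $\sigma^{2/3}\le b=o(1)$ and
$$\sigma\le s(0)=\frac{\sigma^2}{b^2},\qquad h\le2b\,s(0),\qquad\frac{s(x)}{\langle x\rangle}\le\frac{s(0)}b=\Big(\frac{\omega^3}{\sigma^4}\Big)^{1/7}\le N^{-3\gamma/7}. \tag{19}$$
From (17)–(19), for $|x|,|x+d|\le\frac12$,
$$\Phi(x)-\Phi(x+d)\le2|x||d|+C\big(\sigma\sqrt{|d|}+h\big)\le C\langle x\rangle\big(|d|+s(x)\big). \tag{20}$$

The next lemma shows that the algorithm descends $\Phi$ in short steps.

**Lemma 15.** *If $x_0$ is sufficiently small, then the iterates stay in $X$, and for all $k$,*
$$\Phi(x_{k+1})\le\Phi(x_k),\qquad|x_{k+1}-x_k|\le C\min\{\epsilon,\ s(x_k)\}.$$

*Proof.* Let $x_0\le1/32$. We first note that $\Phi(x)\le\Phi(x_0)$ implies $|x|\le2x_0$. Indeed, $\Phi(x)-x^2$ is $\frac14$-Lipschitz on $\mathbb R$, which gives $|x|\le x_0+\frac14$. Then (17) and (18) give $x^2\le x_0^2+o(1)$.

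Let $e_k:=\phi(x_k,y_k)/\rho-\Phi(x_k)$, and let $u_k$ be the distance from $y_k$ to the minimizers of $\phi(x_k,\cdot)$. For a large constant $K$, we prove by induction that
$$\Phi(x_k)\le\Phi(x_0),\qquad e_k\le K\langle x_k\rangle s(x_k),\qquad\delta_k\ge2u_k. \tag{21}$$
Until $K$ is fixed, the constants $C$ do not depend on it. Since $e_0,u_0\le Ch$, (21) holds for $k=0$. By Lemma 14(c), its first two parts imply $u_k\le e_k+Ch\le CK\omega^{1/3}=o(1)$. In particular, $(x_k,y_k)\in X$.

*The trial step.* Assume (21). For a step $(d,d')$, the quadratic model of $\phi_{\mathcal S}$ is exactly
$$\phi_{\mathcal S}(x_k+d,\ y_k+d'+d^2).$$
Let $\mathcal N_k$ and $\mathcal C_k$ be the index sets of §2 at the current iterate. For every $d'$, a best admissible selection $\mathcal S(d)$ consists of $\mathcal N_k$ and the $M-|\mathcal N_k|$ lines of $\mathcal C_k$ that are lowest at $x_k+d$. This is a lower selection.

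The linearized values $w_i(x_k+d)-d^2$ are $\frac12$-Lipschitz in $d$. The same is true of their order statistics over $\mathcal S(d)$, and hence of the endpoints of $I_{\mathcal S(d)}(x_k+d)-d^2$. For each $|d|\le\delta_k$, the model therefore has an unconstrained minimizer in $d'$ with $|d'|\le u_k+|d|/2\le\delta_k$.

Now let $(d,d')$ be the computed step. Put $x':=x_k+d$ and $y^\circ:=y_k+d'+d^2$. We have just shown that $y^\circ\in I_{\mathcal S(d)}(x')$. Comparison with $d=0$ gives
$$\Phi(x')\le\phi_{\mathcal S(d)}(x',y^\circ)/\rho\le\Phi(x_k). \tag{22}$$
Thus $|x'|\le2x_0$ and
$$\omega e_k\le\mathrm{pred}_k\le\omega\big(e_k+\Phi(x_k)-\Phi(x')\big). \tag{23}$$
The trial point is $(x',y^\circ-d^2)$. By Lemma 14(b),
$$d^4/C-C\sigma^2d^2\le\mathrm{pred}_k-\mathrm{ared}_k\le C(d^4+\sigma^2d^2). \tag{24}$$

*A successful iteration.* Write $s:=s(x_k)$, so that $\omega\langle x_k\rangle=s^3$ and $\sigma\le s$. Since $\mathrm{ared}_k\ge0$, inequalities (20), (21), (23), and (24) give
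$$d^4/C-Cs^2d^2\le s^3(Ks+C|d|+Cs).$$
Hence $|d|\le CK^{1/4}s$. By (3), (20), and (23),
$$e_{k+1}\le(1-\mu)e_k+\Phi(x_k)-\Phi(x')\le\big((1-\mu)K+CK^{1/4}\big)\langle x_k\rangle s .$$
Fix $K$ so large that the factor in parentheses is at most $(1-\mu/2)K$. By (19), $\langle x'\rangle/\langle x_k\rangle\to1$ uniformly. The first two parts of (21) therefore persist. So does the third, because $u_{k+1}=o(1)$ and $\delta_{k+1}\ge\delta_{\rm reset}$.

*An unsuccessful iteration.* Only the third part of (21) needs proof. If it fails at $k+1$, then $u:=u_k>0$ and $|d|<2u/\beta_2$. By (23), (24), and Lemma 14(c),
$$\mathrm{pred}_k-\mathrm{ared}_k\le C(u^4+\sigma^2u^2),\qquad\mathrm{pred}_k\ge\omega e_k\ge\max\{\gamma u/N,\ \omega(u-C'h)\},$$
where $C'$ is the constant of that lemma. We bound the two error terms.

- Since $u\log N\to0$, we have $\sigma^2u^2=o(u/N)$.
- If $u\le2C'h$, then $u^4=o(u/N)$, because $h^3=o(1/N)$.
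- If $u>2C'h$, then $u\le2e_k$. Hence $u^3\le8K^3\langle x_k\rangle^4\omega\le CK^3x_0^4\,\omega$, while $\mathrm{pred}_k\ge\omega u/2$.

In all cases,
$$\mathrm{pred}_k-\mathrm{ared}_k\le\big(CK^3x_0^4+o(1)\big)\,\mathrm{pred}_k .$$
For small $x_0$, the iteration would be successful, which is a contradiction. This completes the induction.

*The window.* It remains to show that $|d|\le C\epsilon$, and we may assume $\epsilon\le1$. By (16), there is $i\in\mathcal N_k$ with $w_i(x_k)\ge Q(x_k)-\epsilon-C\sigma^2$ and $\zeta_id=|d|/4$. Since $|x_k|\le1/16$, we have $w_i(x')\ge w_i(x_k)+|d|/8$. On the other hand, $i\in\mathcal S(d)$, so Lemma 14(a), (22), and (18) give $w_i(x')\le Q(x_k)+Ch$. Thus $|d|\le C(\epsilon+h)$, and $h\le C\epsilon$ by (15). ∎

We now show that the sample contains a barrier for such steps.

**Lemma 16.** *Fix $\gamma'\in(0,1)$. There is a constant $C_4$, depending only on $\gamma'$, with the following property. Let $g$ and $\ell$ depend on $N$, with*
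$$g\le\tfrac14,\qquad g/\sigma\to\infty,\qquad500\sigma^2\le\ell\le gN^{-\gamma'}.$$
*With probability tending to one, there are $a<a'$ in $[g,2g]$ such that $a'-a\le\ell$ and $Z(a)-Z(a')\ge\sigma\sqrt\ell/C_4$.*

*Proof.* Let $\eta^\pm_1<\dots<\eta^\pm_{N_\pm}$ be the intercepts of the lines with slope $\pm\frac14$. By the standard representation of uniform order statistics, we may write
$$\eta_j^\pm=-4+8V^\pm_j/V^\pm_{N_\pm+1}.$$
Here $V^+$ and $V^-$ are the partial sums of two sequences of independent standard exponential variables, independent of each other and of $N_\pm$. By Kolmogorov's maximal inequality, with probability tending to one, $|N_\pm-N/2|\le N\sigma$ and $|V_j^\pm-j|\le N\sigma$ for all $j\le N+1$. In that case,
$$8/V^\pm_{N_\pm+1}=\frac{16}N\,(1+O(\sigma)).$$

The lines with intercepts $\eta^-_j$ and $\eta^+_{M-j}$ cross at $a_j:=2(\eta^-_j-\eta^+_{M-j})$. Exactly $M$ lines pass through or below the crossing point. Therefore
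$$Z(a_j)=\tfrac12(\eta^-_j+\eta^+_{M-j}),\qquad a_j=\frac{32(2j-M)}N+O(\sigma).$$
Consider the indices $j$ with $32(2j-M)/N\in[5g/4,7g/4]$. They have $a_j\in[g,2g]$. Their range contains at least $g/\ell\ge N^{\gamma'}$ nonoverlapping blocks $[j,j+\Lambda]$, where $\Lambda:=\lfloor N\ell/200\rfloor\ge4\log N$.

For each block, put $Y^-:=V^-_{j+\Lambda}-V^-_j$ and $Y^+:=V^+_{M-j}-V^+_{M-j-\Lambda}$. All these variables are independent and gamma distributed with shape $\Lambda$. Each exceeds $2\Lambda$ with probability at most $(2/e)^\Lambda\le N^{-1.2}$. With probability tending to one, none does, and then every block has
$$0<a_{j+\Lambda}-a_j\le\ell,\qquad Z(a_j)-Z(a_{j+\Lambda})=\frac8N(Y^+-Y^-)+O(\sigma\ell).$$

The difference $Y^+-Y^-$ has characteristic function $(1+t^2)^{-\Lambda}$. It is therefore distributed as $\sqrt{2Y^+}\,W$, where $W$ is an independent standard normal variable. Hence
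$$\mathbb P\big[Y^+-Y^-\ge\sqrt{\gamma'\Lambda\log N}\big]\ge\mathbb P[2Y^+\ge\Lambda]\ \mathbb P\big[W\ge\sqrt{\gamma'\log N}\big]\ge N^{-2\gamma'/3}.$$
With probability tending to one, this event occurs in one of the at least $N^{\gamma'}$ blocks. Since $\sigma\ell=o(\sigma\sqrt\ell)$, that block has the required properties. ∎

*Proof (of Theorem 13).* Put
$$s_*:=\min\{\epsilon,\ s(0)\},\qquad\Gamma_*:=\sigma/\sqrt{s_*}=\max\{\sigma/\sqrt\epsilon,\ b\}.$$
By (15) and (19), we have $\Gamma/4\le\Gamma_*\le\sqrt2$, $s_*\ge\sigma^2/2$, and $h\le C\sigma\sqrt{s_*}=C\Gamma_*s_*$.

By Lemma 15 and (19), a step from $x_k>2\Gamma_*$ has length $o(x_k)$, so it ends above $\Gamma_*$. If $0<x_k\le2\Gamma_*$, then $\min\{\epsilon,s(x_k)\}\le2s_*$. Thus every step from a positive $x_k$ to a point $x_{k+1}\le\Gamma_*$ has length at most $C_5s_*$, for a constant $C_5$.

Apply Lemma 16 with $\gamma'=\gamma/3$, $g=\vartheta\Gamma_*$, and $\ell=K's_*$. The constants $K'\ge1000$ and $\vartheta\in(0,x_0/3)$ are chosen below. The hypotheses of the lemma hold by (19) and $\Gamma_*\ge\sigma^{2/3}$, and $x_0>2g$.

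Suppose that some iterate has $x_k\le a$. Let $j'\le j$ be the first indices with $x_{j'}\le a'$ and $x_j\le a$. Then $x_{j'}\in[a'-C_5s_*,a']$ and $x_j\in[a-C_5s_*,a]$. By (17) and (18),
$$\begin{aligned}\Phi(x_j)-\Phi(x_{j'})&\ge Z(a)-Z(a')-C(\sigma\sqrt{s_*}+h)-4g(\ell+C_5s_*)\\&\ge\Gamma_*s_*\Big(\frac{\sqrt{K'}}{C_4}-C-4\vartheta(K'+C_5)\Big).\end{aligned}$$
Choose $K'$ large and then $\vartheta$ small, so that the right side is positive. This contradicts the monotonicity in Lemma 15.

Hence $x_k>a\ge\vartheta\Gamma/4$ for all $k$, and (14) completes the proof. ∎

### 5.2. A bound for all methods.

For completeness, we show that the tuned rate in Remark 8 cannot be improved by more than its logarithmic factor.

**Proposition 17.** *Let $f$, $c$, and $\alpha$ be as in (13). There is $\kappa>0$ such that, for every large $N$, there are two distributions of $\Xi$ with the following properties. Both satisfy Assumption 6 with constants independent of $N$. Any method that maps $N$ samples to a point of $U$ has, under one of them, a residual $R>\kappa N^{-1/3}$ with probability at least $\frac14$.*

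*Proof.* Let $P_0$ be the distribution in §5.1. Fix a smooth function $B_0$ supported in $[-1,1]$ with $B_0'(0)=1$. Put $\ell:=\vartheta N^{-1/3}$ and $B(t):=\ell^2B_0(t/\ell)$. Under $P_1$, let $\zeta$ be as before and, given $\zeta=\pm\frac14$, let $\eta$ have density $(1\pm B'(\eta))/8$ on $[-4,4]$.

With $z:=y+t-x^2$, the distribution function under $P_1$ is
$$F((x,y),t)=\frac12+\frac z8+\frac{B(z-x/4)-B(z+x/4)}{16}.$$
Since $B'=O(\ell)$ and $B''=O(1)$, Assumption 6 holds uniformly in $N$. The Kullback–Leibler divergence of $P_1$ from $P_0$ is at most $\frac18\int B'^2\le C\ell^3$. For small $\vartheta$, Pinsker's inequality shows that the laws of the two samples have total variation distance at most $\frac12$.

Let $R_0$ and $R_1$ be the two residuals, and suppose that $R_0(x,y)\le\kappa'\ell$. By (14), $|x|+|y-x^2|\le C\kappa'\ell$. Under $P_1$, this gives
$$8\,\partial_xp=-\ell/4+O(\kappa'\ell),\qquad8\,\partial_yp=1+O(\ell).$$
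For small $\kappa'$, it follows that
$$R_1(x,y)\ge\min\{1,\ |\partial_xp|/\partial_yp\}\ge\ell/8>\kappa'\ell.$$
The sets $\{R_0\le\kappa'\ell\}$ and $\{R_1\le\kappa'\ell\}$ are therefore disjoint. The probabilities that the method lands in the correct set under $P_0$ and under $P_1$ sum to at most $\frac32$. The claim follows with $\kappa=\kappa'\vartheta$. ∎

## 6. Summary and Extensions.

Under the assumptions of Theorem 7, the limit points of the method of [3] are approximate KKT points of the chance-constrained problem itself, with error $O(\Gamma)$. In the range (15), this bound is attained in two dimensions. The first two terms of $\Gamma$ decrease as $\epsilon$ and $\rho$ grow, which agrees with the trends reported in [3, §5.2]. For fixed $\rho$, no widening of the window improves the exponent $2/7$.

Several questions remain open. The guarantees are of first order and, as in [3], assume that the subproblems are solved globally. We have not shown that the dependence on $n$, the term $\rho/N$, or the logarithm in the tuned rate is necessary. It would also be interesting to know whether a second-order correction can recover the cube-root rate with $\rho$ fixed.

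## REFERENCES

[1] R. H. Byrd, N. I. M. Gould, J. Nocedal, and R. A. Waltz, *On the convergence of successive linear-quadratic programming algorithms*, SIAM J. Optim., 16 (2005), pp. 471–489.

[2] Y. Cui, J. Liu, and J.-S. Pang, *Nonconvex and nonsmooth approaches for affine chance-constrained stochastic programs*, arXiv:2203.00175, 2022.

[3] F. E. Curtis, A. Wächter, and V. M. Zavala, *A sequential algorithm for solving nonlinear optimization problems with chance constraints*, SIAM J. Optim., 28 (2018), pp. 930–958. Statement and section numbers refer to the preprint version.

[4] R. Fletcher, *Practical Methods of Optimization*, 2nd ed., Wiley, 1987.

[5] L. J. Hong, Y. Yang, and L. Zhang, *Sequential convex approximations to joint chance constrained programs: A Monte Carlo approach*, Oper. Res., 59 (2011), pp. 617–630.

[6] J. Kim and D. Pollard, *Cube root asymptotics*, Ann. Statist., 18 (1990), pp. 191–219.

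[7] Z. Li, N. Jiang, and R. Jiang, *Solving chance constrained programs via a penalty based difference of convex approach*, arXiv:2603.13129, 2026.

[8] J. Luedtke and S. Ahmed, *A sample approximation approach for optimization with probabilistic constraints*, SIAM J. Optim., 19 (2008), pp. 674–699.

[9] F. Luo and J. Larson, *An empirical quantile estimation approach to nonlinear optimization problems with chance constraints*, arXiv:2211.00675, 2022.

[10] N. Maratos, *Exact Penalty Function Algorithms for Finite Dimensional and Control Optimization Problems*, Ph.D. thesis, University of London, 1978.

[11] B. K. Pagnoncelli, S. Ahmed, and A. Shapiro, *Sample average approximation method for chance constrained programming: Theory and applications*, J. Optim. Theory Appl., 142 (2009), pp. 399–416.

[12] A. Peña-Ordieres, J. R. Luedtke, and A. Wächter, *Solving chance-constrained problems via a smooth sample-based nonlinear approximation*, SIAM J. Optim., 30 (2020), pp. 2221–2250.

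[13] W. Stute, *The oscillation behavior of empirical processes*, Ann. Probab., 10 (1982), pp. 86–107.

[14] S. Sun and J. Nocedal, *A trust region method for noisy unconstrained optimization*, Math. Program., 202 (2023), pp. 445–472.

[15] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[16] P. Wang, R. Jiang, Q. Kong, and L. Balzano, *A proximal DC algorithm for sample average approximation of chance constrained programming*, arXiv:2301.00423, 2023.
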